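# Quasi-Polynomial Bias Fools High-Rank Bohr Sets for Every Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank $d$ Bohr set in $\mathbb Z_N$ is the set of solutions to $d$ conditions $\alpha_i x \bmod N\in I_i$, where the $I_i$ are intervals. Akavia constructed explicit sets of size $\mathrm{poly}((\log N)^d,1/\varepsilon)$ with $\varepsilon$-discrepancy on all rank $d$ Bohr sets, and asked whether the linear dependence on $d$ of a random set can be achieved explicitly. For constant or inverse-polylogarithmic error, we reduce the dependence on $d$ from exponential to quasi-polynomial, with no assumption on the modulus, the multipliers or the intervals.

Our main theorem is that in every finite abelian group with $k$ generators, bias $\exp(-(k\log d/\varepsilon)^{O(1)})$ implies $\varepsilon$-discrepancy on all rank $d$ Bohr sets. It yields:

1. Explicit multisets of size $(\log N)^{O(1)}\exp((\log d/\varepsilon)^{O(1)})$ with $\varepsilon$-discrepancy on all rank $d$ Bohr sets in $\mathbb Z_N$, for every $N$. For prime $N$, the linear forms may be replaced by polynomials of fixed degree.
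2. A deterministic algorithm that finds the large Fourier coefficients of an unknown rank $d$ Bohr set from membership queries. For a fixed threshold, its running time is polynomial in $\log N$ and quasi-polynomial in $d$.

## 1 Introduction

A set has small bias if every nontrivial character has small average on it. Such a set fools every function whose Fourier transform has small $L_1$ norm. Akavia [Aka10] used this principle to construct explicit sets with small discrepancy on Bohr sets, extending the result of Razborov, Szemerédi and Wigderson [RSW93] on arithmetic progressions. These sets are the basis of her deterministic significant Fourier transform (SFT) algorithm.

The principle is expensive when the rank is large. The Fourier transform of a rank $d$ Bohr set can have $L_1$ norm exponential in $d$, and the size bound of [Aka10] exceeds $N$ once $d$ is about $\log N/\log\log N$. A random set needs only $O(d\log N/\varepsilon^2)$ points. Closing this gap is the first open question of [Aka10].

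We show that small-bias sets do much better than the $L_1$ norm predicts.

### 1.1 Main Result: Fooling Bohr Sets of High Rank

Write $\mathbb T=\mathbb R/\mathbb Z$. For a compact abelian group $X$, let $\widehat X$ be the additive group of continuous homomorphisms $X\to\mathbb T$. A *rank $d$ Bohr set* is a set
$$B=\{x\in X:\ \theta_i(x)\notin J_i\ \text{ for } i=1,\dots,d\},$$
where the *frequencies* $\theta_i\in\widehat X$ and the arcs $J_i\subseteq\mathbb T$ are arbitrary. The complement of an arc is an arc, so this includes the definition in [Aka10].

A distribution $\mu$ is *$\beta$-biased* if $|\mathbb E_\mu e^{2\pi i\xi(x)}|\le\beta$ for all $\xi\ne0$. It has *$\varepsilon$-discrepancy* on $B$ if $\mu(B)$ is within $\varepsilon$ of the density of $B$. A multiset is identified with the uniform distribution on it, and is *explicit* if it can be listed in time polynomial in its size bound.

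**Theorem 1** *There is an absolute constant $C$ with the following property. Let $G$ be a finite abelian group generated by $k\ge1$ elements, let $d\ge2$, and let $0<\varepsilon\le1/2$. Every distribution on $G$ with bias at most*
$$\exp\big(-(k\log d/\varepsilon)^C\big)$$
*has $\varepsilon$-discrepancy on all rank $d$ Bohr sets in $G$.*

For $G=\mathbb Z_N$ we have $k=1$, so the required bias does not depend on $N$ or on its factorization.

**Theorem 2** *Let $N\ge3$, $d\ge2$ and $0<\varepsilon,\tau\le 1/2$.*

1. *There is an explicit multiset in $\mathbb Z_N$ of size $(\log N)^{O(1)}\exp((\log d/\varepsilon)^{O(1)})$ with $\varepsilon$-discrepancy on all rank $d$ Bohr sets.*
2. *Fix $k$ and let $N$ be prime. The same holds, with constants depending on $k$, for all sets $\{x: P_i(x)/N \bmod 1\notin J_i,\ i\le d\}$ defined by polynomials $P_i\in\mathbb Z_N[x]$ of degree at most $k$.*
3. *There is a deterministic algorithm that, given $N,d,\tau$ and oracle access to the indicator $f$ of a rank $d$ Bohr set in $\mathbb Z_N$, outputs a list of $O(1/\tau)$ frequencies containing every $\alpha$ with $|\widehat f(\alpha)|^2\ge\tau$. It runs in time $(\log N)^{O(1)}\exp((\log d/\tau)^{O(1)})$.*

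**Remarks and comparison to prior works.**

1. Fix $\varepsilon$. The sets of [Aka10] have size $(\log N)^{d+O(1)}$. Approximate inclusion–exclusion [LN90] improves this to $(d\log N)^{O(\sqrt d)}$, and we know of no published bound with a substantially better dependence on $d$. For an absolute $c>0$, our sets have size polynomial in $\log N$ up to rank $\exp((\log\log N)^c)$, and size $N^{o(1)}$ up to rank $\exp((\log N)^c)$.
2. When the frequencies satisfy no short relations, the problem is that of fooling boxes. Quasi-polynomial and better bounds are known for boxes [EGL+98, GKM15]; see also [Kor26] for Korobov's point sets. Theorem 1 allows arbitrary relations.
3. Forbidding a residue class modulo a divisor of $N$ is a single Bohr condition. So when $N$ has many prime factors, Bohr sets include narrow CNF formulas in the Chinese remainder coordinates. Theorem 1 is thus an arithmetic counterpart of Bazzi's theorem [Baz09].
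4. We do not reach the size $O(d\log N/\varepsilon^2)$. Our bound is exponential in a power of $1/\varepsilon$, and [Aka10] remains better for fixed $d$ and very small $\varepsilon$. Proposition 13 shows that bias $(\varepsilon/d)^{O(1)}$ would not suffice in Theorem 1.

### 1.2 New Tools: Local Approximation and a Covering Inequality

#### 1.2.1 Definitions

- A compact abelian group $X$ is *$k$-tame* if, for every $v\ge1$, the equation $v\xi=0$ has at most $v^k$ solutions in $\widehat X$. If $G$ is finite with $k$ generators, then $G$ and $\mathbb T^s\times G$ are $k$-tame.
- For a possibly empty tuple $\Theta=(\vartheta_1,\dots,\vartheta_s)$ in $\widehat X$, put
$$\langle\Theta\rangle_H=\Big\{\xi\in\widehat X:\ v\xi=\sum_j u_j\vartheta_j\ \text{ for some integers } 1\le v\le H,\ |u_j|\le H\Big\}.$$
- A Bohr set is *$(\Theta,H)$-local* if it has rank at most $H$ and its frequencies lie in $\langle\Theta\rangle_H$.
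- A function is *$(\Theta,H)$-simple* if it is a finite real linear combination of indicators of such sets, with coefficients of total absolute value at most $H$.
- $H^*$ denotes a quantity $\exp((\log H)^{C})$, where the absolute constant $C\geq 1$ may change between occurrences.

#### 1.2.2 Our Results

The first tool handles frequencies that are rational combinations of a few others. Its cost is only quasi-polynomial in the inverse error.

**Theorem 3 (Local approximation)** *Let $X$ be $k$-tame, let $\Theta$ be an $s$-tuple in $\widehat X$, and let $H\ge10$ satisfy $k+s\le\log H$. For every $(\Theta,H)$-simple function $F$ there are real trigonometric polynomials $P^-\le F\le P^+$ with*
$$\mathbb E(P^+-P^-)\le1/H,\qquad \operatorname{supp}\widehat{P^\pm}\subseteq\langle\Theta\rangle_{H^*},\qquad L_1(\widehat{P^\pm})\le H^*.$$
*Consequently, $|\mathbb E_\mu F-\mathbb EF|\le 1/H+\beta H^*$ for every $\beta$-biased $\mu$.*

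The second tool is a covering inequality (Lemma 6). After the conditions are grouped into suitable clusters, it shows that a point is unlikely to satisfy them all if its residues modulo small numbers predict many violated clusters.

### 1.3 Paper Organization

Section 2 outlines the argument and Section 3 fixes notation. Section 4 proves Theorems 1 and 3. Section 5 derives Theorem 2 and a limitation of small bias. Section 6 lists open questions.

## 2 Proof Overview

We group the frequencies into clusters whose members are rational multiples, of quasi-polynomial height, of a common center. Let $A_c$ be the event that some condition in cluster $c$ is violated. We would like to apply inclusion–exclusion to these events. There are three obstacles.

**Relations among clusters.** A few violated clusters may force many others to be violated, so ordinary inclusion–exclusion need not converge quickly. We expand only over sets of clusters whose centers satisfy no short relation, in the manner of Whitney's broken-circuit expansion [Whi32]. The clusters that depend on the chosen ones stay unexpanded, and Theorem 3 handles them together.

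**Small divisors.** Even distant clusters are correlated through the residues of $x$ modulo small numbers. When $N$ has many prime factors, there are too many residue patterns to condition on. We instead introduce a function $\lambda(x)$, the number of violated clusters that these residues predict. The expansion converges after multiplication by a cutoff in $\lambda$, and we choose a cutoff that is itself simple.

**Large predictions.** It remains to show that $B$ has little mass where $\lambda$ is large. Under the uniform distribution this is the covering inequality. It follows from a maximal inequality for a family of noise operators, each of which nearly preserves one frequency. The key is positive definiteness of a kernel of the kind that appears in GCD sums [Gál49, ABS15]. Subsampling the clusters then transfers the bound to small-bias distributions.

For Theorem 3, we restrict a local Bohr set to a progression in a random direction on which $\Theta$ nearly vanishes. Along this progression the Bohr conditions become congruence conditions. The theorem of Linial, Mansour and Nisan [LMN93] gives Fourier concentration. The argument of Bazzi and Razborov [Baz09, Raz09] turns concentration into approximation from both sides.

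## 3 Preliminaries

**Notation.** We write $e(t)=e^{2\pi it}$, and $\|t\|$ for the distance from $t$ to $\mathbb Z$. Logarithms are natural unless indicated. Unmarked expectations and $L_2$ norms refer to Haar probability measure. We put $\widehat f(\xi)=\mathbb E f(x)e(-\xi(x))$ and $L_1(\widehat f)=\sum_\xi|\widehat f(\xi)|$. Sets are identified with their indicators.

The set $\langle\Theta\rangle_H$ is symmetric, and in a $k$-tame group
$$|\langle\Theta\rangle_H|\le H^{k+1}(2H+1)^s,\qquad \langle\Theta\rangle_H+\langle\Theta\rangle_{H'}\subseteq\langle\Theta\rangle_{2HH'}.\tag{1}$$

**Endpoints.** We discard conditions that always hold, and we may assume that no condition always fails. We choose each arc $J$ so that
$$\Pr[\theta(x)\text{ is within }\kappa\text{ of an endpoint of }J]\le8\kappa\qquad\text{for all }\kappa>0.\tag{2}$$
This is automatic when $\theta$ has infinite order. When $\theta$ has order $q$, move the endpoints to odd multiples of $1/(2q)$ without changing the event. The probability is then zero for $\kappa<1/(2q)$, and at most $2(2\kappa+1/q)\le 8\kappa$ otherwise.

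We use three published results.

**Fact 1 ([LMN93])** *A Boolean function computed by a CNF of size $s$ has Fourier weight at most $2s\cdot2^{-\sqrt t/20}$ above degree $t$.*

**Fact 2 ([AIK+90, RSW93]; see [Aka10, Fact 1])** *For all $N$ and $\beta$ there is an explicit $\beta$-biased multiset in $\mathbb Z_N$ of size $\mathrm{poly}(\log N,1/\beta)$.*

**Fact 3 ([Aka10, Theorem 2])** *For all $L\le N$ and $\varepsilon$ there is an explicit multiset $Y_L$ in $\mathbb Z_N$, of size $\mathrm{poly}(\log N,1/\varepsilon)$, on which every character has average within $\varepsilon$ of its average on $\{0,\dots,L-1\}$.*

## 4 Small Bias Fools Bohr Sets

### 4.1 Proof of Theorem 1

#### 4.1.1 Parameters, Clusters and Predictions

With $C_0$ a large absolute constant, set
$$\kappa=\frac1{8d},\quad \sigma=\frac1{\log(8d)},\quad D=\lceil d^{1/\sigma}\rceil,\quad D'=13d^3D^{k+3},\quad H_0=D'^{\,2\lceil\log_2d\rceil},$$
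$$j_0=\lceil\log_2(16d/\varepsilon)\rceil,\quad \Lambda=\lceil(C_0j_0\log d/\varepsilon)^8\rceil,\quad R=2\Lambda,\quad H_1=(8d)^RH_0^{k+3}.$$
Using the value of $H^*$ supplied by Theorem 3, set
$$H_2=H_1^*,\qquad Q=\lceil H_2(dH_2)^{1/\sigma}\rceil,\qquad \beta=\frac1{Q^3\,(Q^3)^*}.$$
Then $\log(1/\beta)=(k\log d/\varepsilon)^{O(1)}$. Fix a $\beta$-biased distribution $\mu$ and a rank $d$ Bohr set $B$.

Let $M=H_0!$. Replace $G=\prod_{j\le k}\mathbb Z_{n_j}$ by $\prod_{j\le k}\mathbb Z_{Mn_j}$, replace $B$ by its preimage, and lift $\mu$ uniformly on fibers. The bias and the discrepancy are unchanged. Every $\theta_i$ is now divisible by $M$ in $\widehat G$.

**Clusters.** Let $B_0$ be the Bohr set defined by the conditions with $\operatorname{ord}(\theta_i)\le Q$. For each remaining index put
$$\mathcal N_i=\{\xi\in\widehat G:\ v\xi=u\theta_i\text{ for some }1\le v,|u|\le D'\}.$$
Join $i$ and $j$ by an edge if $\mathcal N_i\cap\mathcal N_j\neq\emptyset$.

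We partition this graph by standard ball growing [AP90, LS93]. Choose a remaining vertex as a center, and grow a ball in the remaining graph until the next layer would fail to double its size. The radius is at most $\log_2d$. Make the ball a cluster and set the next layer aside. When no vertices remain, the clusters formed are pairwise nonadjacent and contain at least half the vertices. Repeat on the vertices set aside.

There are at most $\log_2(2d)$ rounds. Hence
$$\text{each }\xi\in\widehat G\text{ lies in }\textstyle\bigcup_{i\in c}\mathcal N_i\text{ for at most }\log_2(2d)\text{ clusters }c.\tag{3}$$

Write $\vartheta_c$ for the frequency of the center of $c$. Adjacent frequencies satisfy a two-term relation with nonzero coefficients of size at most $D'^2$. Multiplying along a path gives, for every $i\in c$,
$$v_i\theta_i=u_i\vartheta_c,\qquad 1\le v_i,|u_i|\le H_0.$$
Let $A_c(x)$ indicate that $\theta_i(x)\in J_i$ for some $i\in c$. Then $B=B_0\prod_c(1-A_c)$.

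**A model for each cluster.** Choose $\omega_c\in\widehat G$ with $M\omega_c=\vartheta_c$. For $i\in c$ put
$$m_i=Mu_i/v_i\neq0,\qquad \tau_i=\theta_i-m_i\omega_c,\qquad a_i=(m_i,\tau_i)\in\mathbb Z\times\widehat G.$$
Then $v_i\tau_i=0$ and $v_ia_i=u_i(M,0)$.

On $\mathbb T\times G$, let $\widetilde A_c(y,x)$ indicate that $m_iy+\tau_i(x)\in J_i$ for some $i\in c$. Thus $A_c(x)=\widetilde A_c(\omega_c(x),x)$. For a family $\mathcal F$ of clusters define
$$p_c(x)=\mathbb E_y\widetilde A_c(y,x),\qquad \lambda_{\mathcal F}=\sum_{c\in\mathcal F}p_c,\qquad U_{\mathcal F}=\prod_{c\in\mathcal F}(1-A_c).$$
Write $\lambda$ for $\lambda_{\mathcal F}$ when $\mathcal F$ contains all clusters. Note that $0\le\lambda\le d$.

Call a set $S$ of clusters *independent* if its centers satisfy no nontrivial integer relation with coefficients of size at most $Q$. Singletons are independent.

Let $\widetilde\Theta_S=((M\mathbf e_c,0))_{c\in S}$, a tuple in $\mathbb Z^S\times\widehat G$. The homomorphism $x\mapsto((\omega_c(x))_{c\in S},x)$ from $G$ to $\mathbb T^S\times G$ pulls frequencies back by the map
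$$\iota_S(m,\tau)=\sum_{c\in S}m_c\omega_c+\tau.$$

**Claim 4** *If $S$ is independent, $\xi\in\langle\widetilde\Theta_S\rangle_Q$ and $\iota_S\xi=0$, then $\xi=0$.*

**Proof:** Write $v\xi=\sum_c u_c(M\mathbf e_c,0)$ with $|u_c|\le Q$. Applying $\iota_S$ gives $\sum u_c\vartheta_c=0$, so all $u_c$ vanish. Hence $\xi$ is torsion, so $\xi=(0,\tau)$, and $\tau=\iota_S\xi=0$. ∎

**The cutoff.** For $s\geq0$ let
$$V(s)=\Pr[\mathrm{Poisson}(4s)\le\Lambda]=e^{-4s}\sum_{j\le\Lambda}\frac{(4s)^j}{j!}.$$
This function is decreasing. Markov's inequality gives
$$V(s)\le2^\Lambda e^{-2s},\qquad 1-V(s)\le4s/\Lambda.\tag{4}$$

**Claim 5** *For $0<t\le1$, the function $V(t\lambda)$ is a combination of $(\emptyset,H_0^{k+2})$-local Bohr sets in $G$, with coefficients of total absolute value at most $3(8d)^\Lambda$.*

**Proof:** Consider the sets obtained from $G$ by deleting any collection of fibers $\{x:\tau(x)=b\}$ with $\operatorname{ord}(\tau)\le H_0$. There are at most $H_0^{k+2}$ such fibers, so these sets are local as required. They are closed under intersection. On their span, the least total coefficient mass is therefore a submultiplicative norm.

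For each $y$, the set $\{x:\widetilde A_c(y,x)=0\}$ is of this kind. So $1-p_c$ has norm at most $1$, and $\lambda$ has norm at most $2d$. The function $e^{-4tp_c}=e^{-4t}e^{4t(1-p_c)}$ has norm at most $1$, and hence so does $e^{-4t\lambda}$. The norm of $V(t\lambda)$ is thus at most $\sum_{j\le\Lambda}(8d)^j/j!\le3(8d)^\Lambda$. ∎

#### 4.1.2 Combining the Two Estimates

The next two lemmas are proved in Sections 4.3 and 4.2, respectively. For $0<t\le1$ put $U_t=\prod_c(1-tA_c)$.

**Lemma 6 (Covering inequality)** *For every family $\mathcal F$ of clusters and every $h\ge1$,*
$$\Pr[U_{\mathcal F}=1\text{ and }\lambda_{\mathcal F}\ge h]=O(h^{-1/4}\log d).$$

**Lemma 7** *Let $0<t\le 1$, and let $\Phi$ be $(\emptyset,Q)$-simple with $0\le\Phi\le V(t\lambda)$. Then*
$$|\mathbb E_\mu[U_t\Phi]-\mathbb E[U_t\Phi]|\le5\cdot2^{-\Lambda}.$$

**Proof of Theorem 1:** Put $V_j=V(2^{-j}\lambda)$ and $\Phi_j=V_j-V_{j-1}\ge0$. By (4), $1-V_{j_0}\le\varepsilon/4$. Since $B\le U_t$ for every $t$,
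$$BV_0\ \le\ B\ \le\ BV_0+\sum_{j=1}^{j_0}U_{2^{-j}}\Phi_j+\varepsilon/4.$$
We have $BV_0=U_1\cdot B_0V_0$. By Claim 5, the functions $B_0V_0$ and $\Phi_j$ are $(\emptyset,Q)$-simple. Lemma 7 therefore gives
$$|\mathbb E_\mu B-\mathbb EB|\le\sum_{j=1}^{j_0}\mathbb E[U_{2^{-j}}\Phi_j]+\varepsilon/4+5(j_0+1)2^{-\Lambda}.\tag{5}$$

Fix $j$ and let $t=2^{-j}$. At points where $t\lambda\le\sqrt\Lambda$, inequality (4) gives $\Phi_j\le1-V(2t\lambda)\le8/\sqrt\Lambda$.

For the other points, form $\mathcal F$ by keeping each cluster independently with probability $t$. Then $U_t=\mathbb E_{\mathcal F}U_{\mathcal F}$. For fixed $x$, the variable $\lambda_{\mathcal F}(x)$ has mean $t\lambda(x)$ and variance at most $t\lambda(x)$. If $t\lambda(x)>\sqrt\Lambda$, it is therefore below $\sqrt\Lambda/2$ with probability at most $4/\sqrt\Lambda$.

Applying Lemma 6 to each $\mathcal F$ with $h=\sqrt\Lambda/2$, we obtain
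$$\mathbb E[U_t\Phi_j]\le12/\sqrt\Lambda+O(\Lambda^{-1/8}\log d).$$
For large $C_0$, the right side of (5) is less than $\varepsilon$. ∎

### 4.2 Expanding over Independent Sets

**Proof of Lemma 7:** Order the clusters. Write $b_c=tA_c$ and $b_S=\prod_{c\in S}b_c$. For independent $S$, say that $c\notin S$ *depends on* $S$ if $S\cup\{c\}$ is not independent.

We repeatedly expand expressions
$$b_S\prod_{c\in\mathcal D}(1-b_c)\prod_{c\in\mathcal I}(1-b_c),$$
in which $S$ is independent, the members of $\mathcal D$ depend on $S$, and the members of $\mathcal I$ precede all members of $S$. Initially $S=\mathcal D=\emptyset$ and $\mathcal I$ contains all clusters.

In one step, move to $\mathcal D$ every member of $\mathcal I$ that depends on $S$. Then apply the identity
$$\prod_{c\in\mathcal I}(1-b_c)=1-\sum_{c\in\mathcal I}b_c\prod_{c'\in\mathcal I,\ c'<c}(1-b_{c'}).$$
The term coming from $1$ is final. Each other term has the required form, with $S\cup\{c\}$ in place of $S$. Stop when $|S|=R$.

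Members are added to $S$ in decreasing order, so no set occurs twice. We get
$$U_t=\sum_{|S|<R}(-1)^{|S|}b_S\prod_{c\in\mathcal D(S)}(1-b_c)+\mathrm{Rem},\qquad|\mathrm{Rem}|\le\sum_{|S|=R}b_S.\tag{6}$$
All sets $S$ here are independent, and there are at most $(d+1)^R\le Q$ of them.

*Each term is fooled.* Let $\Theta_S=(\vartheta_c)_{c\in S}$. If $c$ depends on $S$, the witnessing relation has a nonzero coefficient on $\vartheta_c$. Thus all frequencies of clusters in $S\cup\mathcal D(S)$ lie in $\langle\Theta_S\rangle_{QH_0}$.

Each $1-A_c$ is a Bohr set, and $1-b_c=(1-t)+t(1-A_c)$ is a convex combination of Bohr sets. So each summand in either sum in (6) is a combination of Bohr sets of rank at most $d$, with coefficient mass at most $2^R$. After multiplication by $\Phi$ it is $(\Theta_S,Q^3)$-simple. By Theorem 3 and the choice of $\beta$, its two expectations differ by at most $2/Q^3$. Hence
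$$|\mathbb E_\mu[U_t\Phi]-\mathbb E[U_t\Phi]|\le\frac2{Q^2}+2\sum_{|S|=R}\mathbb E[b_SV(t\lambda)].\tag{7}$$

*The remainder is small.* Fix an independent $S$ of size $R$. By Claim 5, the function
$$V(t\lambda(x))\prod_{c\in S}\widetilde A_c(y_c,x)$$
on $\mathbb T^S\times G$ is $(\widetilde\Theta_S,H_1)$-simple. Let $P^+$ be its majorant from Theorem 3. The spectrum of $P^+$ lies in $\langle\widetilde\Theta_S\rangle_Q$, so by Claim 4 its pullback to $G$ has the same mean as $P^+$. Therefore
$$\mathbb E[b_SV(t\lambda)]\le t^R\,\mathbb E\Big[V(t\lambda)\prod_{c\in S}p_c\Big]+\frac1{H_1}.$$
Summing over $S$ and using (4),
$$\sum_{|S|=R}\mathbb E[b_SV(t\lambda)]\le2^\Lambda\,\mathbb E\Big[\frac{(t\lambda)^R}{R!}e^{-2t\lambda}\Big]+\frac{d^R}{H_1}\le2^{\Lambda-R}+2^{-\Lambda}=2\cdot2^{-\Lambda}.$$
Together with (7), this proves the lemma. ∎

### 4.3 The Covering Inequality

Lemma 9 below provides a probability measure on $G$ with Fourier transform $\tau\mapsto\operatorname{ord}(\tau)^{-\sigma}$. Let $\mathsf T$ be convolution with this measure. It is a self-adjoint averaging operator. Fix $\mathcal F$.

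The first part of the next lemma says that this noise rarely makes $\lambda_{\mathcal F}$ much smaller. The second bounds the noisy version of any function that vanishes on all the events $A_c$.

**Lemma 8**

1. *For every $w:G\to[0,1]$, we have $\mathbb E[\lambda_{\mathcal F}(\mathsf Tw)^2]\le O(\log d)\,\mathbb E[\lambda_{\mathcal F}w^2]+1$.*
2. *If $0\le F\le U_{\mathcal F}$, then $\mathbb E[\lambda_{\mathcal F}(\mathsf TF)^2]=O(\log^2d)$.*

**Proof of Lemma 6:** Let $F$ indicate the event in the lemma, and let $w$ indicate $\lambda_{\mathcal F}\le\sqrt h$. Then
$$\mathbb EF=\mathbb E\,\mathsf TF=\mathbb E[F\,\mathsf Tw]+\mathbb E[(1-w)\mathsf TF].$$
We have $F\le\lambda_{\mathcal F}/h$ and $1-w\le\lambda_{\mathcal F}/\sqrt h$. By Cauchy–Schwarz,
$$\mathbb EF\le\Big(\frac{\mathbb E[\lambda_{\mathcal F}(\mathsf Tw)^2]}h\Big)^{1/2}+\Big(\frac{\mathbb E[\lambda_{\mathcal F}(\mathsf TF)^2]}{\sqrt h}\Big)^{1/2}.$$
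Since $\mathbb E[\lambda_{\mathcal F}w^2]\le\sqrt h$, Lemma 8 bounds both terms by $O(h^{-1/4}\log d)$. ∎

#### 4.3.1 A Maximal Inequality

Let $X=\mathbb T\times G$. For $\xi=(m,\tau)\in\widehat X$ write $m(\xi)=m$, and call $\xi$ *free* if $m\ne0$. For free $a$, let $\operatorname{ord}_a(\xi)$ be the order of $\xi$ in the finite group $\widehat X/\mathbb Za$. Let
$$\psi(r)=\Big(\frac{\sin\pi\kappa r}{\pi\kappa r}\Big)^2,$$
the Fourier transform of the triangular probability density $\rho$ on $[-\kappa,\kappa]$.

We construct one noise distribution for each free frequency and bound all of them at once.

**Lemma 9** *For each free $a$ there is a probability measure $\nu_a$ on $X$, supported on $\{z:\|a(z)\|\le\kappa\}$, with*
$$\widehat{\nu_a}(\xi)=\operatorname{ord}_a(\xi)^{-\sigma}\,\psi\big(m(\xi)/m(a)\big).$$
*Its marginal on $G$ has transform $\operatorname{ord}(\tau)^{-\sigma}$.*

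*Moreover, there is $\gamma=O(\sqrt{\log d})$ with the following property. For every square-summable orthogonal family $(F_\xi)_{\xi\text{ free}}$ in any $L_2$ space, with $a$ ranging over any finite set of free frequencies,*
$$\Big\|\max_a\Big|\sum_{\xi\text{ free}}\widehat{\nu_a}(\xi)F_\xi\Big|\,\Big\|_2\le\gamma\Big(\sum_\xi\|F_\xi\|_2^2\Big)^{1/2}.$$

**Proof:** *The measure.* Let $n=|\widehat X/\mathbb Za|$. Choose a random divisor $W$ of $n$ with independent prime exponents, so that $\Pr[p^j\mid W]=p^{-j\sigma}$ whenever $p^j\mid n$. Then $\Pr[q\mid W]=q^{-\sigma}$ for all $q\mid n$.

Choose $z$ uniformly from the annihilator of the subgroup $\{\xi:\operatorname{ord}_a(\xi)\mid W\}$. This subgroup contains $a$, so $a(z)=0$. Finally, add $(y/m(a),0)$ to $z$, where $y$ has density $\rho$. The resulting law has the stated support and transform. The statement about the marginal holds because $\operatorname{ord}_a(0,\tau)=\operatorname{ord}(\tau)$.

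*Factoring the transform.* Let $\xi$ be free, let $v=\operatorname{ord}_a(\xi)$, and write $v\xi=ua$. Then $m(\xi)/m(a)=u/v$, so
$$\widehat{\nu_a}(\xi)=(|u|v)^{-\sigma/2}\,g\big(\log|m(\xi)|-\log|m(a)|\big),\qquad g(s)=e^{\sigma s/2}\psi(e^s).\tag{8}$$

We claim that the first factor is a positive definite kernel in $(a,\xi)$. Note that $|u|$ and $v$ are the indices of $\mathbb Za\cap\mathbb Z\xi$ in $\mathbb Za$ and $\mathbb Z\xi$, respectively.

Any finitely many free frequencies have a common nonzero multiple $b$. Give each cyclic subgroup $K\supseteq\mathbb Zb$ weight $\log p$ if $[K:\mathbb Zb]$ is a positive power of a prime $p$, and weight $0$ otherwise. The collection $\mathcal C(a)=\{K:\mathbb Zb\subseteq K\subseteq\mathbb Za\}$ has total weight $\log[\mathbb Za:\mathbb Zb]$. Also, $\mathcal C(a)\cap\mathcal C(\xi)$ is the corresponding collection for $\mathbb Za\cap\mathbb Z\xi$.

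Hence $\log(|u|v)$ is the weight of the symmetric difference of $\mathcal C(a)$ and $\mathcal C(\xi)$. The kernel is thus a product, over $K$, of positive definite kernels on $\{0,1\}$. This proves the claim. It follows that there are unit vectors $\mathbf h_\xi$ in a Hilbert space with $\langle\mathbf h_\xi,\mathbf h_a\rangle=(|u|v)^{-\sigma/2}$.

For the second factor, let $s_0=\log(1/\kappa)=1/\sigma$. Both $|\psi(r)|$ and $|r\psi'(r)|$ are $O(\min(1,1/(\kappa r)))$ for $r>0$. Therefore
$$|g(s)|+|g'(s)|=O\big(e^{\sigma(s-s_0)/2}\min(1,e^{s_0-s})\big).$$
Since $\sigma\le 1/2$, we get $\|g\|_2+\|g'\|_2=O(\sigma^{-1/2})$. By Plancherel and Cauchy–Schwarz, $g(s)=\int_{\mathbb R}\check g(t)e^{its}\,dt$ with $\gamma:=\int|\check g|=O(\sigma^{-1/2})$.

*The inequality.* Put $\mathbf F_t=\sum_\xi|m(\xi)|^{it}F_\xi\mathbf h_\xi$. By (8), for every $a$ we have, pointwise,
$$\Big|\sum_\xi\widehat{\nu_a}(\xi)F_\xi\Big|=\Big|\int\check g(t)|m(a)|^{-it}\langle\mathbf F_t,\mathbf h_a\rangle\,dt\Big|\le\int|\check g(t)|\,\|\mathbf F_t\|\,dt.$$
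The right side does not depend on $a$. By orthogonality, $\|\mathbf F_t\|$ has squared $L_2$ norm $\sum_\xi\|F_\xi\|_2^2$. Minkowski's inequality completes the proof for finite families, and the general case follows by taking limits. ∎

#### 4.3.2 Proof of Lemma 8

Call a point *deep for $i$* if the value of the $i$th frequency at that point lies in $J_i$, at distance more than $\kappa$ from the endpoints. We use this term both in $G$, with frequency $\theta_i$, and in $X$, with frequency $a_i$. By (2), the probabilities of violating condition $i$ without being deep for $i$ sum to at most $8\kappa d=1$.

**Part 1.** Fix $c$ and let $F(y,x)=\widetilde A_c(y,x)w(x)$. If $(y,x)$ is deep for some $i\in c$, then $\nu_{a_i}*F(y,x)=\mathsf Tw(x)$.

The contribution of the non-free frequencies to $\nu_{a_i}*F$ does not depend on $i$, and has norm at most $\|F\|_2$. Lemma 9 bounds the rest. So
$$\mathbb E\max_{i\in c}|\nu_{a_i}*F|^2\le(1+\gamma)^2\|F\|_2^2=(1+\gamma)^2\,\mathbb E[p_cw^2].$$
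Sum over $c\in\mathcal F$ and add the contribution of the points that are not deep. This proves Part 1.

**Part 2.** We first prove
$$\sum_{c\in\mathcal F}\mathbb E[A_c(\mathsf TF)^2]=O(\log^2d),\tag{9}$$
and then replace $A_c$ by $p_c$.

*An exact identity.* Fix $i\in c\in\mathcal F$. Write $a=a_i$ and $\iota=\iota_{\{c\}}$, so that $\iota a=\theta_i$. For $z\in G$ define
$$K_i(z)=\sum_{\xi\in\widehat X:\ \operatorname{ord}_a(\xi)\le D}\widehat{\nu_a}(\xi)\,e(\iota\xi(z)).$$
The sum runs over finitely many cosets of $\mathbb Za$. Each coset contributes a multiple of $\sum_{j\in\mathbb Z}\psi(r+j)e(j\theta_i(z))$ for some real $r$. This is the absolutely convergent Fourier series of the periodization of $\rho(y)e(-ry)$, evaluated at $\theta_i(z)$. Thus $K_i(z)=0$ when $\|\theta_i(z)\|\ge\kappa$.

The function $F$ vanishes wherever condition $i$ is violated. So for every $x$ that is deep for $i$,
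$$0=\mathbb E_zK_i(z)F(x-z)=\sum_{\operatorname{ord}_a(\xi)\le D}\widehat{\nu_a}(\xi)\widehat F(\iota\xi)e(\iota\xi(x)).\tag{10}$$

*Truncation.* Write $v\xi=ua$ with $v=\operatorname{ord}_a(\xi)$. Let $\Omega_i$ consist of the free $\xi$ with $v\le D$ and $|u|\le D'$, and let $\Omega_c=\bigcup_{i\in c}\Omega_i$. Then $\iota\Omega_i\subseteq\mathcal N_i$ and $\Omega_c\subseteq\langle(M,0)\rangle_{D'H_0}$. Since $2(D'H_0)^2\le Q$, the map $\iota$ is injective on $\Omega_c$, by (1) and Claim 4.

Make three changes to the sum in (10). Each has $L_2(G)$ norm at most $1/d$.

- Add the non-free terms of order greater than $D$. Their multipliers are at most $D^{-\sigma}\le1/d$. The non-free terms now sum to $\mathsf TF$.
- Delete the free terms with $|u|>D'$. At most $D^k$ frequencies share a pair $(u,v)$, so the deleted multipliers sum to at most $D^{k+1}\sum_{|u|>D'}(D/\pi\kappa u)^2\le1/d$.
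- Add the terms with $\xi\in\Omega_c\setminus\Omega_i$. By the preceding two estimates, each multiplier is at most $1/d$. Parseval's identity applies because $\iota$ is injective on $\Omega_c$.

At points that are deep for $i$, we conclude that $|\mathsf TF|\le\mathcal M_c+|r_i|$, where $\|r_i\|_2\le3/d$ and
$$\mathcal M_c(x)=\max_{j\in c}\Big|\sum_{\xi\in\Omega_c}\widehat{\nu_{a_j}}(\xi)\widehat F(\iota\xi)e(\iota\xi(x))\Big|.$$
By Lemma 9 and (3), $\sum_c\|\mathcal M_c\|_2^2\le\gamma^2\log_2(2d)\|F\|_2^2$. So the left side of (9) is at most $2\gamma^2\log_2(2d)+18/d+1$. This proves (9).

*Replacing $A_c$ by $p_c$.* Let $Y=(\mathsf TF)^2$, so that $0\le Y\le1$. Since $\operatorname{ord}(\xi_1+\xi_2)\le\operatorname{ord}(\xi_1)\operatorname{ord}(\xi_2)$, Cauchy–Schwarz gives $|\widehat Y(\xi)|\le\operatorname{ord}(\xi)^{-\sigma}$.

Let $P^-\le\widetilde A_c$ be given by Theorem 3 with parameter $H_1$. Then
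$$\mathbb E[A_cY]\ge\sum_\xi\widehat{P^-}(\xi)\widehat Y(-\iota\xi).$$
The non-free terms sum to $\mathbb E_{y,x}[P^-(y,x)Y(x)]\ge\mathbb E[p_cY]-1/d$.

A free $\xi$ in the spectrum of $P^-$ satisfies $v\,\iota\xi=u\vartheta_c$ with $1\le|u|\le H_2$. Hence $\operatorname{ord}(\iota\xi)\ge Q/H_2$. The free terms therefore total at most $H_2(Q/H_2)^{-\sigma}\le1/d$ in absolute value.

Thus $\mathbb E[p_cY]\le\mathbb E[A_cY]+2/d$. Summing over $c\in\mathcal F$ and applying (9) proves Part 2. ∎

### 4.4 Proof of Theorem 3

This subsection is independent of Sections 4.1–4.3, and its parameters are its own. Say that $(X,\Theta)$ has *concentration* if, for all $H\ge10$ with $\log H\ge k+s$, every $(\Theta,H)$-local Bohr set $f$ satisfies
$$\sum_{\xi\notin\langle\Theta\rangle_{H^*}}|\widehat f(\xi)|^2\le1/H.$$

**Proof of Theorem 3:** Concentration holds by Lemma 12. By Lemma 10, it implies the theorem. ∎

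We start with the reduction of Bazzi and Razborov, adapted to arcs.

**Lemma 10** *If $X$ is $k$-tame and $(X,\Theta)$ has concentration, then Theorem 3 holds for $(X,\Theta)$.*

**Proof:** First let $f$ be a local Bohr set. Let $E_i$ indicate $\theta_i(x)\in J_i$, and put $f_i=\prod_{j<i}(1-E_j)$. Then $f=1-\sum_iE_if_i$.

Let $\eta=H^{-10}$. Concentration with parameter $H^{20}$ gives real Fourier truncations $g_i$ of $f_i$, with spectrum in $\langle\Theta\rangle_{H^*}$ and $\|f_i-g_i\|_2\le\eta$. By (1), $\|g_i\|_\infty\le W$ for some $W=H^*$.

Put $\delta=(\eta/W)^2/8$ and $\varphi_i(t)=\min(1,\operatorname{dist}(t,\mathbb T\setminus J_i)/\delta)$. Define
$$h(x)=1-\sum_i\varphi_i(\theta_i(x))\,g_i(x).$$
By (2), $\|E_i-\varphi_i\circ\theta_i\|_2\le\eta/W$, so $\|h-f\|_2\le2H\eta$. Moreover, $h=1$ wherever $f=1$. Thus $h^2=f+(h-f)^2\ge f$.

Each $\varphi_i$ is $1/\delta$-Lipschitz. Replacing each by its Fejér mean of degree $H^*$ gives a real trigonometric polynomial $\widetilde h$ with $\|\widetilde h^2-h^2\|_\infty\le\eta$. Then $P^+=\widetilde h^2+\eta$ majorizes $f$, and $\mathbb E(P^+-f)\le3\eta$. By (1), its spectrum lies in $\langle\Theta\rangle_{H^*}$.

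Each $E_if_i$ is also a local Bohr set. Let $P^-$ be $1$ minus the sum of their majorants. Then $P^-\le f$ and $\mathbb E(P^+-P^-)\le3\eta(H+1)\le1/H$. Every Fourier coefficient of $P^\pm$ is at most $\mathbb E|P^\pm|\le2$ in absolute value, so (1) gives $L_1(\widehat{P^\pm})\le H^*$.

For a simple function, apply this to each constituent Bohr set with parameter $H^2$. Combine the majorants and minorants according to the signs of the coefficients. ∎

Call $F:\mathbb Z\to\{0,1\}$ an *$H$-sieve* if it indicates the integers outside some union of residue classes with moduli at most $H$. A sieve is periodic, so it has a Fourier expansion indexed by $\mathbb Q/\mathbb Z$. We treat sieves next.

**Lemma 11** *Let $F$ be an $H$-sieve, where $H\ge10$.*

1. *The Fourier weight of $F$ on denominators greater than $H^*$ is at most $1/H$.*
2. *On every interval of length at least $H^*$, the average of $F$ is within $2/H$ of its mean.*

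**Proof:** View $F$ as a function on $\prod_{p\le H}\mathbb Z_{q_p}$, where $q_p$ is the largest power of the prime $p$ not exceeding $H$. There are at most $H^2$ residue classes, and each involves at most $\log_2H$ coordinates.

Generate coordinate $p$ as $\lfloor q_py_p\rfloor$, with $y_p$ uniform in $[0,1)$. Truncate every $y_p$ to $b=\lceil\log_2(4H^3)\rceil$ binary digits. This changes the value of $F$ with probability at most $H^22^{-b}\le1/(4H)$. The resulting function is a CNF with at most $H^22^{b\log_2H}$ clauses.

By Fact 1, this CNF is within squared $L_2$ distance $1/(4H)$ of a polynomial of degree $t=O(\log^4H)$ in the digits. That polynomial is within squared distance $1/H$ of $F$. Its conditional expectation given the residues is at least as close to $F$. This conditional expectation is a sum of functions of at most $t$ coordinates each, so its denominators are at most $H^t$. This proves Part 1.

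Part 1 says that $(\mathbb Z_n,\emptyset)$ has concentration for every $n$. A sieve is $(\emptyset,H^2)$-local in a suitable $\mathbb Z_n$. Lemma 10 therefore gives $P^-\le F\le P^+$ with mean gap at most $1/H$, and with denominators and Fourier $L_1$ norms at most $H^*$. A nontrivial character of denominator $q$ has average at most $q/L$ in absolute value on any interval of length $L$. Part 2 follows. ∎

Finally, we reduce every local Bohr set to sieves.

**Lemma 12** *Every pair $(X,\Theta)$ has concentration, with an absolute constant in $H^*$.*

**Proof:** Let $f$ be $(\Theta,H)$-local and let $\eta=1/(100H)$. By Lemma 11, choose $q_0=H^*\ge100H$ so that every $H$-sieve has Fourier weight at most $\eta$ outside
$$\mathcal Q=\{a/q\in\mathbb T:\ q\le q_0\}.$$
We take $q_0$, and the lengths below, to be integers.

*A filter that nearly annihilates sieves.* Let $L=q_0^4$ and define
$$\Psi(t)=1-\sum_{r\in\mathcal Q}\Big|\frac1L\sum_{m=0}^{L-1}e(m(t-r))\Big|^2=\sum_{|m|<L}c_me(mt).$$
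The set $\mathcal Q$ has at most $q_0^2$ points, and they are $q_0^{-2}$-separated. For any $t$, all summands other than the nearest one total at most $q_0^6/L^2=q_0^{-2}$. Hence
$$|\Psi|\le1,\qquad|\Psi|\le q_0^{-2}\text{ on }\mathcal Q,\qquad c_0=1-|\mathcal Q|/L\ge1/2,\qquad \sum_m|c_m|\le Z:=2q_0^2.$$

By Parseval's identity, for every $H$-sieve $F$ the function $n\mapsto|\sum_mc_mF(n+m)|^2$ has mean at most $2\eta$. It is a combination of the $H$-sieves $F(n+m)F(n+m')$, with coefficient mass at most $Z^2$. Apply Part 2 of Lemma 11 with parameter $2Z^2/\eta$. This gives $L'=H^*\ge L$ such that every $H$-sieve satisfies
$$\frac1{L'}\sum_{n=0}^{L'-1}\Big|\sum_mc_mF(n+m)\Big|^2\le3\eta.\tag{11}$$

*A random direction.* Let $\delta>0$ and $n_0\ge L$ be chosen below. The Fejér kernel
$$K(t)=\sum_{|u|<n_0}(1-|u|/n_0)e(ut)$$
satisfies $0\le K(t)\le1/(4n_0\|t\|^2)$. Choose $z\in X$ with density proportional to $\prod_{j\le s}K(\vartheta_j(z))$, and independently choose $x$ uniformly.

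The coefficients of $K$ are nonnegative and its constant term is $1$. So deleting a factor cannot increase the integral of the product. It follows that $\|\vartheta_j(z)\|\le\delta$ for all $j$, except with probability at most $s/(4n_0\delta^2)$.

When this holds, each $\theta_i(z)$ is within $H^2\delta$ of a rational $r_i$ with denominator at most $H$. Then
$$F_{x,z}(n)=\prod_i\mathbf 1[\theta_i(x)+nr_i\notin J_i]$$
is an $H$-sieve. It agrees with $f(x+nz)$ for all $|n|\le2L'$, unless some $\theta_i(x+nz)$ with $|n|\le 2L'$ is within $2L'H^2\delta$ of an endpoint. By (2), this exception has probability at most $80H^3L'^2\delta$.

Choose first $1/\delta=H^*$ and then $n_0=H^*$, so that the two exceptional probabilities sum to at most $\eta/Z^2$. By translation invariance in $x$ and (11),
$$\sum_\xi|\widehat f(\xi)|^2\,\mathbb E_z|\Psi(\xi(z))|^2=\mathbb E_{x,z}\frac1{L'}\sum_{n=0}^{L'-1}\Big|\sum_mc_mf(x+(n+m)z)\Big|^2\le4\eta.$$

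Suppose $\xi\notin\langle\Theta\rangle_{n_0}$. Then no $m\xi$ with $0<|m|<L$ lies in the spectrum of the density of $z$. Hence $\mathbb E_z\Psi(\xi(z))=c_0\ge1/2$, and so $\mathbb E_z|\Psi(\xi(z))|^2\ge1/4$. The Fourier weight of $f$ outside $\langle\Theta\rangle_{n_0}$ is therefore at most $16\eta\le1/H$. ∎

## 5 Explicit Sets and Significant Fourier Coefficients

### 5.1 Proof of Theorem 2

**Part 1.** Combine Theorem 1, with $k=1$, and Fact 2.

**Part 2.** We use sums of small-bias sets, as in [Vio09]. Let $\beta$ be the bias that Theorem 1 requires for $\mathbb Z_N^k$ and error $\varepsilon/2$. Define $\beta'$ by $\beta'^2=\beta^{2^k}/(2k)$. If $N<\beta'^{-2}$, output all of $\mathbb Z_N$.

Otherwise $N>k$. Let $y=y_1+\dots+y_k$, where the $y_i$ are independent samples from an explicit $\beta'$-biased multiset. Let $P$ have degree $j$, with $1\le j\le k$, and leading coefficient $a$. Put $h_i=y_i-y_i'$, where $y_i'$ is an independent copy of $y_i$. Applying Cauchy–Schwarz $j$ times gives
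$$|\mathbb E\,e(P(y)/N)|^{2^j}\le\mathbb E\,e(j!\,a\,h_1\cdots h_j/N).$$
Each $h_i$ vanishes with probability at most $\beta'^2+1/N$. When $h_1\cdots h_{j-1}\ne0$, the average over $h_j$ is at most $\beta'^2$. So the right side is at most $k(\beta'^2+1/N)\le\beta^{2^k}$.

Thus $(y,y^2,\dots,y^k)$ is $\beta$-biased in $\mathbb Z_N^k$. The same calculation applies when the $y_i$, and hence $y$, are uniform. The polynomial conditions define a rank $d$ Bohr set in $\mathbb Z_N^k$. By Theorem 1, both distributions give it probability within $\varepsilon/2$ of its density.

**Part 3.** We use the binary search of [Aka10], with Part 1 supplying the sample points. Put $\varepsilon=\tau/24$ and
$$r(y)=\mathbb E_xf(x)f(x+y)=\sum_\alpha|\widehat f(\alpha)|^2e(\alpha y/N).$$
The value $r(y)$ is the density of a rank $2d$ Bohr set. By Part 1 we can estimate it within $\varepsilon$ from queries to $f$. Define
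$$w_L(c)=\sum_\alpha|\widehat f(\alpha)|^2\,\Big|\frac1L\sum_{y=0}^{L-1}e((\alpha-c)y/N)\Big|^2.$$
Average the estimates of $r(y-y')e(-c(y-y')/N)$ over $y,y'\in Y_L$, where $Y_L$ is given by Fact 3. The real part of the result is within $3\varepsilon$ of $w_L(c)$.

Search the dyadic intervals of $[0,N)$ from long to short. For an interval at scale $2^j$ with left endpoint $c$, take $L=\max(1,\lfloor N/2^{j+2}\rfloor)$. Keep the interval, and examine its halves, if the estimate of $w_L(c)$ is at least $3\tau/8$.

Suppose the interval contains $\alpha$ with $|\widehat f(\alpha)|^2\ge\tau$. The phases $(\alpha-c)y/N$ then lie in $[0,1/4]$, so $w_L(c)\ge\tau/2$ and the interval is kept. Conversely, every kept interval has $w_L(c)\ge\tau/4$.

The squared average in $w_L(c)$ is at most $\min(1,(2L\|(\alpha-c)/N\|)^{-2})$. Since $L\ge N/2^{j+3}$, its sum over all left endpoints $c$ at one scale is $O(1)$. By Parseval's identity, only $O(1/\tau)$ intervals are kept at each scale. The surviving singletons form the required list. ∎

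### 5.2 A Limitation of Small Bias

The exponent in Theorem 1 must grow as $\varepsilon$ decreases. The corresponding phenomenon for DNF formulas appears in [DETT10].

**Proposition 13** *For all $m\ge2$ and $r\ge1$ there are a modulus $N$, an $m^{-r}$-biased distribution on $\mathbb Z_N$, and a rank $mr$ Bohr set on which this distribution has discrepancy greater than $6^{-r}$.*

**Proof:** Let $N$ be a product of distinct primes $p_{ij}\ge100m$, for $i\le r$ and $j\le m$. Put
$$g_i(x)=\prod_{j\le m}\mathbf 1\big[(x\bmod p_{ij})\ge\lfloor p_{ij}/m\rfloor\big].$$
The $g_i$ depend on disjoint sets of Chinese remainder coordinates. Their means lie in $[1/4,1/2]$, and their nontrivial Fourier coefficients have absolute value at most $1/m$.

The distribution with density $1+\prod_i(g_i-\mathbb Eg_i)$ is therefore $m^{-r}$-biased. Its discrepancy on the Bohr set $\prod_ig_i$ is $\prod_i\operatorname{Var}(g_i)\ge(3/16)^r>6^{-r}$. ∎

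## 6 Conclusions

For fixed error, quasi-polynomially small bias fools all rank $d$ Bohr sets in every cyclic group. The same holds in every finite abelian group with polylogarithmically many generators, measured in $d$. The exponential Fourier $L_1$ norm of a Bohr set therefore does not prevent deterministic estimation of its density or of its large Fourier coefficients.

**Open questions.** Three questions remain.

- Can the factor $1/\varepsilon$ in Theorem 1 be replaced by $\log(1/\varepsilon)$? Our covering inequality decays only polynomially.
- Can the dependence on the number of generators be removed? The groups $\mathbb Z_{2^m}^n$ are a natural test case.
- Are there explicit sets of size $\mathrm{poly}(d,\log N,1/\varepsilon)$, or of the size $O(d\log N/\varepsilon^2)$ asked for in [Aka10]? By Proposition 13, the analysis of such sets would have to use more than a bound on their bias.
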